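# Sure screening of hierarchical binary data without the extinction property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-down screening of hierarchical binary features saves computation by discarding every descendant of a feature that looks uninformative. Fan, Liao, Ryzhov and Zhang proved that it retains the relevant features under an extinction property, which in effect requires all of their ancestors to be strongly correlated with the response. We give an algorithm that can cross weak ancestors, with finite-sample guarantees under arbitrary dependence among the features. It retains all relevant features whenever the lowest of them are detectable and its budget covers an explicit information deficit. The conclusions of the earlier theorem follow under weaker assumptions. For complete hierarchies of fixed depth, under sparsity, information and cell-probability conditions, we show that the minimax number of features that must be examined is $p^{\gamma+o(1)}$, with an explicit $\gamma$. The lower bound holds for all adaptive algorithms.

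*Keywords and phrases:* sure screening, hierarchical data, sequential decoding, query complexity.

## 1. Introduction

Business data often describe a customer or a product through nested categories, each coded by a binary feature. The bottom of such a hierarchy can be very large, so it is attractive to examine a subcategory only when its parent appears to matter. A category can, however, conceal an important member in at least two ways:

1. *Dilution.* Suppose that the response depends only on the purchase of one product, which is bought by 1% of the customers of its category. The category's correlation with the response is then at most a tenth of the product's.
2. *Cancellation.* Two brands in one category may have opposite effects, leaving the category uncorrelated with the response.

Fan, Liao, Ryzhov and Zhang (2023), henceforth FLRZ, proposed the dynamic distance correlation (DDC) algorithm for such data. Their main theorem shows that DDC retains the relevant features and their ancestors. Its *extinction property* says that a weakly correlated feature has only weakly correlated descendants, and so it rules out concealment. Without an assumption of this kind, the available remedy has been to examine all $p$ features.

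This paper determines how much can be saved between these two extremes. Our algorithm passes credit down the hierarchy. Credit is divided among children, multiplied by the evidence that each child adds to its ancestors, and capped. A branch is pursued while it can pay for the next level. We prove two main results.

The first, Theorem 5.1, replaces extinction by a quantitative condition. Along each stretch of weak ancestors, the logarithm of the cap must cover the excess of branching entropy over information. If it does, and the lowest relevant features are detectable, sure screening holds with an explicit probability. The expected cost is bounded by population quantities, whereas the FLRZ bound involves the random output. No independence or growth condition is imposed. Corollary 5.2 recovers all the conclusions of the FLRZ theorem from weaker hypotheses.

The second, Theorem 5.5, shows that this trade-off is optimal. Consider a complete hierarchy with a fixed number $L$ of levels, satisfying the conditions of Assumption 5.4. Informally, at most $p^\sigma$ features per level must be retained, the branching factors are $p^{h_\ell}$, and an ancestor on level $\ell$ contributes information at least $r_\ell\log p$. Then $p^{\gamma+o(1)}$ examinations are necessary and sufficient, where

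$$
\gamma=\sigma+\max_{0\le a\le b\le L-1}\Big\{h_a+\dots+h_b-\big(\sqrt{r_{a+1}+\dots+r_b}-\sqrt\sigma\,\big)_+^2\Big\}. \tag{1}
$$

Empty sums are zero. The procedure that attains this rate needs only the hierarchy and a total budget as input.

## 2. Literature Review

Sure independence screening (Fan and Lv, 2008) and its conditional version (Barut, Fan and Verhasselt, 2016) compute a statistic for every feature. Ouyang, He and Meng (2025) lower the cost by subsampling observations, but their cost remains linear in $p$.

Top-down testing has been developed for error control by Meinshausen (2008) and Yekutieli (2008), and for tree-sparse signal recovery by Soni and Haupt (2014). These methods, like DDC, stop at the first ancestor that fails a test. Bowers, Kim and Chen (2026) point out that a marginally valid test need not remain valid given that its node was reached. Conditioning on the columns of the ancestors avoids that difficulty in our setting.

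The closest statistical work on cost versus power is Meinshausen, Bickel and Rice (2009), who fit hierarchical search strategies by dynamic programming and simulation. Blanchard and Geman (2005) study optimal hierarchical designs when tests have no type II error. Arias-Castro et al. (2008) obtain detection thresholds for a planted path in a fully observed tree, and Pemantle (2009) studies the cost of finding a good path in a randomly labelled tree. To our knowledge, the minimax cost of hierarchical sure screening has not been determined before.

Several ideas below are borrowed. Balancing accumulated evidence against branching entropy is the principle of sequential decoding (Fano, 1963), and list-size lower bounds on its cost go back to Jacobs and Berlekamp (1967). Our cap acts like the reflection in Page's (1954) CUSUM. The credit resembles alpha-wealth (Foster and Stine, 2008), and its multipliers are e-values (Vovk and Wang, 2021). The information measure in Section 4.1 is Hoeffding's (1965) exponent. What we add is a cost bound for dependent features with unknown law, and the exact exponent (1) for retaining many paths simultaneously.

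## 3. Data and Model

We observe $n$ independent copies of a binary vector $(X_1,\dots,X_p,Y)$. The features form a forest with $L$ levels, to which we attach an artificial root $0$ with $X_0=1$. Write $\mathcal P(j)$ for the parent of $j$ and $d_j$ for its number of children. To *read* a feature is to obtain its column of $n$ values. The responses are free, and $N$ denotes the number of features read.

Let $\mathcal A$ be the set of features on which $\mathbb P(Y=1\mid \mathbf X)$ functionally depends. The target $\mathcal T$ consists of these features and their ancestors; it is the set $\mathcal A\cup\mathcal B$ of FLRZ. A member of $\mathcal T$ is *interior* if it has a child in $\mathcal T$, and *terminal* otherwise. Terminal features belong to $\mathcal A$.

For binary variables, FLRZ show that distance covariance is $2|\mathrm{cov}|$ and distance correlation is $|\mathrm{corr}|$. Put $b_n=\sqrt{2\log(p\vee n)/n}$. Their main theorem (Theorem 5.3 of the manuscript version) assumes:

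- **(E)** If $|\mathrm{corr}(X_j,Y)|=O(b_n)$, the same holds for the descendants of $j$.
- **(G)** $\log p=o(n^{1/4})$.
- **(S)** Each of $\mathrm{var}(Y)$, $\min_j\mathrm{var}(X_j)$ and $\min_{j\in\mathcal A}|\mathrm{cov}(X_j,Y)|\cdot\min_j\mathrm{var}(X_j)^{1/2}$ is $\gg b_n$.

We interpret (E), as their proof does, to apply along any sequence of features and sample sizes. Their conclusion is that the output $\widehat{\mathcal A}$ of DDC is closed under taking ancestors, contains $\mathcal T$ with probability tending to one, and costs $O(\sum_{j\in\widehat{\mathcal A}}d_j)$ reads in addition to the top level.

A useful example is the *nested Markov model*. Here $0<\mathbb P(Y=1)<1$, and given $Y=y$ the features are generated from the top down:

$$
X_j=X_{\mathcal P(j)}\cdot\mathrm{Bernoulli}(\theta_j(y)),\qquad 0<\theta_j(y)<1, \tag{2}
$$

with independent Bernoulli variables. Our upper bounds assume neither (2) nor nesting.

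## 4. Methodology

### 4.1. Local Information

A *table* is a pair $(R,S)$, where $R$ is an event and $S$ is a finite-valued variable, both determined by $\mathbf X$. An observation falls in the cell $(S,Y)$ if $R$ occurs, and in an extra cell $*$ otherwise. The extra cell is omitted when $R$ is the sure event. Let $m$ be the number of cells, and let $\mu$ and $\hat\mu$ be the true and empirical cell distributions.

Let $\mathcal Q$ be the set of cell distributions under which $S$ and $Y$ are independent given $R$. Define

$$
I(\mu)=\min_{Q\in\mathcal Q}\mathrm{KL}(\mu\|Q).
$$

This equals $\mathbb P(R)$ times the mutual information of $S$ and $Y$ given $R$. The statistic $nI(\hat\mu)$ is half the usual likelihood-ratio statistic for independence.

Let $R_j$ be the event that all ancestors of $j$ equal one. We use three tables.

- The *marginal table* of $j$ has $S=X_j$ and $R$ sure. Its statistic is $M_j$.
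- The *local table* of $j$ is $(R_j,X_j)$. Its statistic is $G_j$, and $c_j=I(\mu)$ is the *local information* of $j$.
- A *chain* $w=(j_1,\dots,j_k)$ is a sequence in which each feature is the parent of the next. Its table has $R=R_{j_1}$, and $S$ is the number of leading ones in $(X_{j_1},\dots,X_{j_k})$.

The chain rule for mutual information gives, for the table of a chain,

$$
I(\mu)=\sum_{j\in w}c_j,\qquad nI(\hat\mu)=\sum_{j\in w}G_j. \tag{3}
$$

For a confidence parameter $x>0$, put $u=(\sqrt x+\sqrt{2m})^2$. The *guaranteed information* of a table is

$$
\Gamma=\min\{nI(\mu'):\ n\,\mathrm{KL}(\mu'\|\mu)\le u\}.
$$

It is a population quantity, and Lemma A.1 shows that $nI(\hat\mu)\ge\Gamma$ with probability at least $1-e^{-x}$. The next result makes it explicit. Let

$$
\varphi_j=\min\{\mathrm{corr}(X_j,Y)^2,\ |\mathrm{cov}(X_j,Y)|\},
$$

with $\varphi_j=0$ when the covariance vanishes.

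**Proposition 4.1.**

(i) *For the marginal table of $j$, $\sqrt\Gamma\ge\sqrt{n\varphi_j/8}-\sqrt x-\sqrt8$.*

(ii) *If every cell of a table has probability at least $\pi$, and $u\le\varepsilon^2n\pi$ with $0<\varepsilon\le1/5$, then*

$$
\Gamma\ge\min\Big\{\varepsilon^2n\pi,\ \big(\sqrt{(1-5\varepsilon)\,nI(\mu)}-\sqrt u\,\big)_+^2\Big\}.
$$

### 4.2. Budgeted Dynamic Screening (BDS) Algorithm

The inputs are thresholds $\tau\in(0,\infty]$ and $t\ge0$, and caps $\kappa_j\ge d_j$ for $0\le j\le p$, with $\kappa_j=0$ when $d_j=0$. Evidence is converted to credit by

$$
\psi(g)=\frac{e^g}{2(3+g)^3},\qquad g\ge0.
$$

The function $\log\psi$ is increasing and convex, and $\psi(0)=1/54$.

**Step 1 (initialization).** Set $W_0=\kappa_0$ and open the root.

**Step 2 (credit).** Take an unread child $j$ of an opened node $i$. Read it, and set

$$
W_j=\begin{cases}\kappa_j,& M_j\ge\tau,\\ \min\{\kappa_j,\ \psi(G_j)\,W_i/d_i\},& M_j<\tau.\end{cases} \tag{4}
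$$

**Step 3 (screening).** *Confirm* $j$ if $M_j\ge\tau$ or $G_j\ge t$. *Open* $j$ if $W_j\ge d_j\ge1$.

**Step 4 (iteration).** Return to Step 2 while some opened node has an unread child.

**Step 5 (output).** Return the set $\widehat{\mathcal A}$ of opened or confirmed features. Also return its pruned version $\widetilde{\mathcal A}$, consisting of the confirmed features and their ancestors.

The first line of (4) is a marginal rule like that of DDC, and setting $\tau=\infty$ switches it off. The second line allows a weak feature to be crossed. Given the indicators of $R_j$, which are updated along the path, each read takes $O(n)$ operations.

### 4.3. Descriptive Example

Let every internal node have ten children and cap $10^4$, and let $\tau=\infty$. A top-level feature with $G_j=0$ receives credit $1000/54\approx18.5$. It is therefore opened although it shows no signal. A child of this feature with statistic $1$ receives about $0.04$, and its subtree is abandoned. A child with statistic $12$ receives about $45$, and the search continues below it.

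## 5. Theoretical Analysis

All proofs are in the Appendix. Fix $x>0$. Call a feature *strong* if its marginal table has $\Gamma\ge\tau$. A *gap* is any chain $w=(j_1,\dots,j_k)$ of interior features of $\mathcal T$ none of which is strong. Writing $\Gamma_w$ for the guaranteed information of its table, we define its *deficit* by

$$
\Delta_w=\log d_{\mathcal P(j_1)}+\sum_{j\in w}\log d_j-k\log\psi(\Gamma_w/k).
$$

The last term is $-\Gamma_w$ plus a logarithmic correction, so the deficit is essentially entropy minus information.

**Theorem 5.1.** *For any hierarchy, any joint law of $(\mathbf X,Y)$ and any $n$, the following hold.*

(i) *Suppose that*

- (a) *every terminal feature is strong, or its local table has $\Gamma\ge t$;*
- (b) *every gap satisfies $\Delta_w\le\log\kappa_{\mathcal P(j_1)}$.*

*Then $\mathbb P(\mathcal T\subseteq\widetilde{\mathcal A})\ge1-(L+1)|\mathcal T|e^{-x}$.*

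(ii) *The sets $\widetilde{\mathcal A}\subseteq\widehat{\mathcal A}$ are closed under taking ancestors, and $N\le d_0+\sum_{j\in\widehat{\mathcal A}}d_j$. Moreover,*

$$
\mathbb EN\le2\kappa_0+2\sum_{j=1}^p\kappa_j\big[\min(1,2nc_j)+\mathbb P(M_j\ge\tau)\big]. \tag{5}
$$

(iii) *If $t\ge4$, the probability that some feature with $c_j=0$ is read and has $G_j\ge t$ is at most $e^{-(\sqrt t-2)^2}\,\mathbb EN$.*

The FLRZ setting corresponds to having no gaps, which is the case $k=0$ of the next result.

**Corollary 5.2.** *Let $d=\max_jd_j$, and take $\tau=t=3\log(p\vee n)$ and $\kappa_j=d_j(54d)^k$ for an integer $k\ge0$. Suppose that*

$$
\varphi_j\ge60\,b_n^2 \tag{6}
$$

*holds for every terminal feature, and fails for at most $k$ consecutive features on any chain in $\mathcal T$. Then $\mathbb P(\mathcal T\subseteq\widetilde{\mathcal A})\to1$ as $n\to\infty$.*

*Conditions (E) and (S) imply (6) on all of $\mathcal T$ for large $n$. Under these two conditions alone, BDS with $\kappa_j=d_j$ therefore satisfies all the conclusions of the FLRZ theorem.*

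Even for $k=0$, the corollary needs no condition (G), no lower bound on the variances of features outside $\mathcal T$, and only a fixed multiple of the noise level in (6).

**Corollary 5.3.** *Let $\tau=\infty$ and $t\ge4$. Assume (a) and (b), and suppose that $c_j=0$ for all $j\notin\mathcal T$, as is true in every nested Markov model. With $\kappa^*=\kappa_0+\sum_{j\in\mathcal T}\kappa_j$, we have $\mathbb EN\le2\kappa^*$ and*

$$
\mathbb P(\widetilde{\mathcal A}=\mathcal T)\ge1-(L+1)|\mathcal T|e^{-x}-2\kappa^*e^{-(\sqrt t-2)^2}.
$$

Neither bound involves $p$. Irrelevant features may be strongly correlated with $Y$ here, as the descendants of a relevant feature often are. The exact-recovery corollary of FLRZ excludes this possibility.

We now turn to optimality. A competing algorithm may be randomized, may know the parameters below, and may read any features in any adaptive order. Its only restriction is that it must read each feature it selects.

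**Assumption 5.4.** The number of levels $L\ge2$ is fixed. There are $sD_0$ top-level features, and each feature on level $\ell<L$ has $D_\ell$ children. As $n\to\infty$,

$$
p\to\infty,\qquad s=p^{\sigma+o(1)},\qquad D_\ell=p^{h_\ell+o(1)},
$$

so that $\sigma+h_0+\dots+h_{L-1}=1$. Fix $r_1,\dots,r_{L-1}\ge0$, and let $\pi_n\le2^{-L-1}$ satisfy $n\pi_n/\log p\to\infty$. The class $\mathcal F_n$ consists of all laws such that:

(i) $\mathcal T$ has at most $s$ features on each level, and $\sum_{j\notin\mathcal T}\min(1,nc_j)\le s$;

(ii) each interior feature $j$ on level $\ell$ has $nc_j\ge r_\ell\log p$;

(iii) for each interior $j$, all cells in the table of the chain from the top level to $j$ have probability at least $\pi_n$.

Given a total budget $\bar N$, define $\mathrm{BDS}(\bar N)$ as follows. For each $K\in\{1,2,4,\dots\}$ with $K\le\bar N$, run BDS with $\tau=\infty$, $t=0$, $\kappa_0=d_0\vee(\bar N/\log p)$, and $\kappa_j=d_j\vee K$ for features with children. Stop each run after $\bar N$ reads, and select every feature read in any run. The total cost is at most $\bar N(1+\log_2\bar N)$.

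**Theorem 5.5.** *Under Assumption 5.4, let $\gamma$ be given by (1) and fix $\varepsilon>0$.*

(i) *The procedure $\mathrm{BDS}(\lceil p^{\gamma+\varepsilon}\rceil)$ satisfies $\inf_{\mathcal F_n}\mathbb P(\mathcal T\subseteq\widehat{\mathcal A})\to1$.*

(ii) *Every algorithm with $\sup_{\mathcal F_n}\mathbb EN\le p^{\gamma-\varepsilon}$ satisfies $\inf_{\mathcal F_n}\mathbb P(\mathcal T\subseteq\widehat{\mathcal A})\to0$. This remains true on the subclass of nested Markov models whose relevant level-$L$ features have covariance at least $2^{-L-2}$ with $Y$.*

Formula (1) has two simple consequences. If every $h_\ell$ is positive, a polynomial saving over exhaustive screening is possible exactly when $r_1+\dots+r_{L-1}>\sigma$.

If all the $h_\ell$ equal some $h>0$, an oracle that reads only the top level and the children of $\mathcal T$ has worst-case cost $p^{\sigma+h+o(1)}$. This exponent is attainable exactly when

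$$
r_\ell\ge(\sqrt\sigma+\sqrt h)^2\quad\text{for every }\ell.
$$

On this class, the last condition is the sharp replacement for extinction.

For example, take $L=4$, $s=1$, $h_\ell=1/4$ and $r_\ell=r$. Then $\gamma=\max(1/4,\,1-3r)$. The optimal cost is $p^{1/4+o(1)}$ at $r=1/4$ and $p^{2/5+o(1)}$ at $r=1/5$. In the models of Section A.4, the top ancestor of the relevant leaf has correlation at most $(1+o(1))\sqrt r\,b_n$. The theoretical threshold of DDC exceeds $7b_n$, so in both cases DDC loses the whole path with probability tending to one.

## 6. Conclusion

The extinction property can be traded for computation, and under Assumption 5.4 the optimal trade-off is given by (1). The finite-sample guarantees hold at any depth, but our optimality result is for fixed depth and counts columns read. Its lower bound uses siblings that can equal one simultaneously, as in user-page interaction data. We do not claim that it holds when siblings are required to be mutually exclusive. We have not optimized constants or carried out a numerical study.

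## Appendix A: Technical Proofs

Write $\mathrm{kl}$ for the divergence between Bernoulli laws, and let $H(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$. Recall that $H^2\le\mathrm{KL}$.

### A.1. Proof of Proposition 4.1

Let $\mu'$ and $Q\in\mathcal Q$ attain the minima that define $\Gamma$. Then

$$
H(\mu',\mu)^2\le u/n,\qquad H(\mu',Q)^2\le\Gamma/n. \tag{7}
$$

(i) The $2\times2$ matrix $\sqrt Q$ has rank one, and $\sqrt\mu$ has Frobenius norm one. Hence $H(\mu,Q)$ is at least the smaller singular value of $\sqrt\mu$, which is at least

$$
\big|\det\sqrt\mu\,\big|=\big|\sqrt{\mu_{11}\mu_{00}}-\sqrt{\mu_{10}\mu_{01}}\big|.
$$

Put $C=\mathrm{cov}(X_j,Y)=\mu_{11}\mu_{00}-\mu_{10}\mu_{01}$ and $v=\mathrm{var}(X_j)\mathrm{var}(Y)$. We may assume $C\ne0$. If $C>0$, both off-diagonal cells are smaller than they would be under independence, so $\mu_{10}\mu_{01}\le v$. If $C<0$, then $\mu_{11}\mu_{00}\le v$ in the same way. Both products are thus at most $v+|C|$, and

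$$
H(\mu,Q)^2\ge\frac{C^2}{4(v+|C|)}\ge\frac{\varphi_j}8.
$$

The claim follows from (7) and the triangle inequality, since $m=4$.

(ii) We have $z^2\log z^2-z^2+1=\int_1^z4v\log v\,dv$ and $v-1\le v\log v\le v(v-1)$. Therefore

$$
2\min(1,z)(z-1)^2\le z^2\log z^2-z^2+1\le2\max(1,z)(z-1)^2. \tag{8}
$$

Suppose that $\Gamma<\varepsilon^2n\pi$. By (7), in every cell $\sqrt{\mu'/\mu}$ is within $\varepsilon$ of one and $\sqrt{Q/\mu}$ is within $2\varepsilon$ of one. Summing (8) over the cells gives

$$
2H(\mu',\mu)^2\le\frac{u}{(1-\varepsilon)n},\qquad 2H(\mu',Q)^2\le\frac{(1+2\varepsilon)\Gamma}{(1-\varepsilon)n},\qquad \mathrm{KL}(\mu\|Q)\le\frac{2H(\mu,Q)^2}{1-2\varepsilon}.
$$

Now $I(\mu)\le\mathrm{KL}(\mu\|Q)$ and $(1-\varepsilon)(1-2\varepsilon)/(1+2\varepsilon)\ge1-5\varepsilon$. The triangle inequality yields $\sqrt{(1-5\varepsilon)nI(\mu)}\le\sqrt u+\sqrt\Gamma$. ∎

### A.2. Proof of Theorem 5.1

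The first lemma uses a standard reduction to binomials; compare Agrawal (2020). A *binomial term* is a variable $\nu\,\mathrm{kl}(\hat\theta,\theta)$ with $\nu\hat\theta\sim\mathrm{Bin}(\nu,\theta)$, taken to be zero if $\nu=0$. By Chernoff's bound, it exceeds $z$ with probability at most $2e^{-z}$. It is therefore stochastically dominated by $\log2+\mathrm{Exp}(1)$.

**Lemma A.1.** *Let $Z$ be a sum of $k$ variables, each of which is a binomial term conditionally on the past. Then*

$$
\mathbb P(Z\ge z)\le e^{-(\sqrt z-\sqrt{2k})^2}\qquad\text{for }z\ge2k.
$$

*Consequently, for any table, $\mathbb P(nI(\hat\mu)<\Gamma)\le e^{-x}$.*

*Proof.* For $0\le\lambda<1$, each term has conditional moment generating function at most $2^\lambda/(1-\lambda)\le e^{2\lambda/(1-\lambda)}$. Markov's inequality with $\lambda=1-\sqrt{2k/z}$ gives the first claim.

Reveal the cell counts one at a time. The chain rule expresses $n\mathrm{KL}(\hat\mu\|\mu)$ as a sum of $m-1$ conditionally binomial terms. So $n\mathrm{KL}(\hat\mu\|\mu)\le u$ with probability at least $1-e^{-x}$. On that event, $\hat\mu$ is feasible in the definition of $\Gamma$. ∎

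Let $\mathcal G_j$ be the $\sigma$-field generated by the responses and the columns of the ancestors of $j$.

**Lemma A.2.** *If $U\ge0$ is $\mathcal G_j$-measurable and $\kappa\ge0$, then*

$$
\mathbb E\min\{\kappa,U\psi(G_j)\}\le\tfrac12\mathbb EU+\kappa\min(1,2nc_j).
$$

*If $c_j=0$ and $t\ge4$, then $\mathbb P(G_j\ge t\mid\mathcal G_j)\le e^{-(\sqrt t-2)^2}$.*

*Proof.* Put $\theta(y)=\mathbb P(X_j=1\mid R_j,Y=y)$ and $\theta=\mathbb P(X_j=1\mid R_j)$, defining them arbitrarily when the conditioning event is null.

The event $R_j$ fixes the values of all ancestors. Given $\mathcal G_j$, the entries of column $j$ in the rows satisfying $R_j$ are therefore independent $\mathrm{Bernoulli}(\theta(Y_i))$ variables. Call their conditional law $P_1$. Let $P_0$ be the law under which they are independent $\mathrm{Bernoulli}(\theta)$. Then

$$
\mathbb E\,\mathrm{KL}(P_1\|P_0)=n\sum_y\mathbb P(R_j,Y=y)\,\mathrm{kl}(\theta(y),\theta)=nc_j. \tag{9}
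$$

Let $\nu_y$ count these rows with response $y$, and let $\hat\theta_y$ be the proportion of ones among them. We have

$$
G_j=\min_{\theta'}\sum_y\nu_y\,\mathrm{kl}(\hat\theta_y,\theta')\le\sum_y\nu_y\,\mathrm{kl}(\hat\theta_y,\theta).
$$

Under $P_0$, the right side is a sum of two independent binomial terms. If $c_j=0$, then $P_1=P_0$, and Lemma A.1 gives the second claim.

Since $\psi$ is increasing, stochastic domination also gives

$$
E_{P_0}\psi(G_j)\le\int_0^\infty ze^{-z}\psi(z+\log4)\,dz=\frac1{3+\log4}<\frac14.
$$

Let $f=\min\{\kappa,U\psi(G_j)\}$. The triangle inequality in $\ell^2$ shows that

$$
\sqrt{E_{P_1}f}\le\sqrt{E_{P_0}f}+\sqrt\kappa\,H(P_1,P_0).
$$

Squaring gives $E_{P_1}f\le U/2+2\kappa\,\mathrm{KL}(P_1\|P_0)$. Take expectations, apply (9), and combine the result with $f\le\kappa$. ∎

We now prove the theorem. Use (4) to define $W_j$ for every feature, whether or not it is read. Then $W_{\mathcal P(j)}$ and the event that $j$ is read are both $\mathcal G_j$-measurable.

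*Part (i).* There are $|\mathcal T|$ marginal tables and at most $L|\mathcal T|$ chains in $\mathcal T$. The chains of length one give the local tables. By Lemma A.1, with probability at least $1-(L+1)|\mathcal T|e^{-x}$, each of these tables has a statistic at least as large as its $\Gamma$. We work on this event.

Let $j$ be interior; we claim that $W_j\ge d_j$. Let $i$ be the lowest node on the path from $0$ to $j$ with $W_i=\kappa_i$. If $i=j$, the claim holds.

Otherwise, let $w=(j_1,\dots,j_k)$ be the part of the path strictly below $i$, so that $j_k=j$. No member of $w$ reaches its cap. Each therefore has marginal statistic below $\tau$ and is not strong. Thus $w$ is a gap, and the minimum in (4) is attained by its second argument throughout $w$. By Jensen's inequality, (3) and (b),

$$
\frac{W_j}{d_j}=\frac{\kappa_i}{d_i}\prod_{v\in w}\frac{\psi(G_v)}{d_v}\ \ge\ \frac{\kappa_i\,\psi(\Gamma_w/k)^k}{d_i\prod_{v\in w}d_v}=\kappa_ie^{-\Delta_w}\ge1.
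$$

By induction from the top, all interior features are opened, so all of $\mathcal T$ is read. By (a), every terminal feature is confirmed. Hence $\mathcal T\subseteq\widetilde{\mathcal A}$.

*Part (ii).* All ancestors of a feature that is read have been opened, which gives the structural claims. Also, $N$ is the sum of $d_i$ over the opened nodes. This proves the first bound on $N$, and it shows that $N\le\sum_{i=0}^pW_i$.

Put $U_j=W_{\mathcal P(j)}/d_{\mathcal P(j)}$. Leaves have zero credit, so $\sum_{j=1}^pU_j=\sum_{i=0}^pW_i$. By (4) and Lemma A.2,

$$
\mathbb EW_j\le\tfrac12\mathbb EU_j+\kappa_j\big[\min(1,2nc_j)+\mathbb P(M_j\ge\tau)\big].
$$

Summing over $j$, we find that the finite quantity $V=\mathbb E\sum_{i=0}^pW_i$ satisfies

$$
V\le\kappa_0+\tfrac12V+\sum_{j=1}^p\kappa_j\big[\min(1,2nc_j)+\mathbb P(M_j\ge\tau)\big].
$$

This proves (5).

*Part (iii).* If $c_j=0$, Lemma A.2 gives

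$$
\mathbb P(j\text{ is read},\,G_j\ge t)\le e^{-(\sqrt t-2)^2}\,\mathbb P(j\text{ is read}).
$$

Summing over $j$ completes the proof. ∎

### A.3. Proofs of the Corollaries

*Proof of Corollary 5.2.* Put $\lambda=\log(p\vee n)$ and $x=3\lambda$. Under (6), Proposition 4.1(i) gives

$$
\sqrt\Gamma\ge\sqrt{15\lambda}-\sqrt{3\lambda}-\sqrt8\ge\sqrt{3\lambda}
$$

for large $n$, so the feature is strong. Thus (a) holds, and every gap has length at most $k$. Since $\psi\ge1/54$, each gap satisfies $\Delta_w\le\log d_{\mathcal P(j_1)}+k\log(54d)$, which is (b). The failure probability is at most $2p^2e^{-3\lambda}\to0$.

Now assume (E) and (S). Binary variances are at most $1/4$, so (S) gives $\min_{j\in\mathcal A}|\mathrm{corr}(X_j,Y)|\gg b_n$. If ancestors of relevant features had correlation $O(b_n)$ along a subsequence, (E) would contradict this. Hence $\min_{j\in\mathcal T}|\mathrm{corr}(X_j,Y)|\gg b_n$. The variance bounds in (S) then give $\min_{j\in\mathcal T}|\mathrm{cov}(X_j,Y)|\gg b_n^2$, and (6) follows. Theorem 5.1(ii) supplies the remaining two conclusions of the FLRZ theorem. ∎

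**Lemma A.3.** *In model (2), $\mathcal T$ consists of the features with $\theta_j(0)\ne\theta_j(1)$ and their ancestors. In particular, $c_j=0$ for $j\notin\mathcal T$.*

*Proof.* Call this set $\mathcal T'$. The log-odds of $Y$ equal a constant plus

$$
\sum_j\Big[X_j\log\frac{\theta_j(1)}{\theta_j(0)}+(X_{\mathcal P(j)}-X_j)\log\frac{1-\theta_j(1)}{1-\theta_j(0)}\Big].
$$

This expression involves only features in $\mathcal T'$, so $\mathcal A\subseteq\mathcal T'$.

Let $j\in\mathcal T'$ have no child in $\mathcal T'$, so that $\theta_j(0)\ne\theta_j(1)$. Set its ancestors to one and all other features to zero. Both values of $X_j$ are then possible, and they give different log-odds. So $j\in\mathcal A$, and $\mathcal T=\mathcal T'$. Finally, $c_j=0$ whenever $\theta_j(0)=\theta_j(1)$, by (9). ∎

*Proof of Corollary 5.3.* Inequality (5) gives $\mathbb EN\le2\kappa^*$. Outside the exceptional events in parts (i) and (iii) of Theorem 5.1, we have $\mathcal T\subseteq\widetilde{\mathcal A}$ and every confirmed feature lies in $\mathcal T$. Since $\mathcal T$ is closed under taking ancestors, $\widetilde{\mathcal A}=\mathcal T$. Lemma A.3 gives the statement about model (2). ∎

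### A.4. Proof of Theorem 5.5

For $0\le a\le b<L$, write $\bar h=h_a+\dots+h_b$ and $\bar r=r_{a+1}+\dots+r_b$.

**Upper bound.** Consider the run with $p^{\gamma-\sigma+\varepsilon/2}\le K<2p^{\gamma-\sigma+\varepsilon/2}$. Taking $a=b$ in (1) shows that $\gamma\ge\sigma+h_a$ for every $a$. For large $n$, the caps are therefore $\kappa_0=\bar N/\log p$ and $\kappa_j=K$ for features with children. By (5) and Assumption 5.4(i), the unstopped run satisfies

$$
\mathbb EN\le2\bar N/\log p+2(L+2)sK=o(\bar N).
$$

By Markov's inequality, the run finishes before being stopped with probability tending to one.

It remains to check the conditions of Theorem 5.1(i). Take $x=(\sigma+\eta)\log p$ for a small fixed $\eta>0$. Condition (a) holds because $t=0$.

Let $w$ be a gap on levels $a+1,\dots,b$. Its cells are unions of cells covered by Assumption 5.4(iii), so each has probability at least $\pi_n$. By (3), its information satisfies $nI(\mu)\ge\bar r\log p$. Apply Proposition 4.1(ii) with its tolerance equal to $(\log p/(n\pi_n))^{1/4}$. This gives

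$$
\Gamma_w\ge\big[(\sqrt{\bar r}-\sqrt{\sigma+\eta})_+^2-o(1)\big]\log p.
$$

Since $\psi$ is increasing, we may substitute the positive part of this bound into $\Delta_w$. The logarithmic correction is then $O(\log\log p)$. For small enough $\eta$,

$$
\frac{\Delta_w}{\log p}\le\sigma\mathbf 1\{a=0\}+\bar h-(\sqrt{\bar r}-\sqrt\sigma)_+^2+\frac\varepsilon4+o(1).
$$

By (1), condition (b) holds for large $n$. The failure probability in Theorem 5.1(i) is at most $(L+1)Ls\,p^{-\sigma-\eta}\to0$. All these estimates are uniform over $\mathcal F_n$.

**Lower bound.** Fix a pair $(a,b)$ that attains the maximum in (1).

*Step 1: a prior on $\mathcal F_n$.* Split the top level into $s$ blocks of $D_0$ features, and assign each descendant to the block of its top-level ancestor. In each block, plant a fixed path from level $1$ to level $a$; this path is empty if $a=0$. Independently across blocks, with probability $q=1-1/\log p$, extend the path to a uniformly chosen leaf.

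In an extended block $g$, let $v_g$ be the planted feature on level $b+1$. It is uniform among $D=D_a\cdots D_b=p^{\bar h+o(1)}$ candidates.

Let $Y$ be a fair coin and generate $\mathbf X$ by (2). For unplanted features take $\theta_j(y)=1/2$. For planted features on level $\ell$ take

$$
\theta_j(y)=\frac{1+(2y-1)\delta_\ell}2,
$$

where

$$
\delta_L=\frac12,\qquad \delta_\ell^2=(1+\zeta_n)\frac{2^\ell r_\ell\log p}n\quad(\ell<L),\qquad\zeta_n=\Big(\frac{\log p}n\Big)^{1/4}\to0.
$$

For a planted feature on level $\ell<L$, expanding (9) gives

$$
c_j=2^{-\ell}\delta_\ell^2\big(1+O(\zeta_n^2)\big).
$$

Hence $nc_j\ge r_\ell\log p$ for large $n$. The cells in Assumption 5.4(iii) have probability at least $(1-o(1))2^{-L}$. By Lemma A.3, $\mathcal T$ contains every extended path, lies within the planted set, and has $c_j=0$ outside it. Thus every law in the prior belongs to $\mathcal F_n$ for large $n$. A planted leaf has covariance

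$$
2^{-L-2}\Big[\prod_\ell(1+\delta_\ell)-\prod_\ell(1-\delta_\ell)\Big]\ge2^{-L-2}
$$

with $Y$, so these laws also lie in the stated subclass.

*Step 2: paths with weak evidence are rarely found.* For a candidate $v$, let $j_\ell$ be its ancestor on level $\ell$, and put $\xi_{i\ell}=(2X_{ij_\ell}-1)(2Y_i-1)$. Define

$$
\Lambda_v=\sum_{i=1}^n\sum_{\ell=a+1}^bX_{i,\mathcal P(j_\ell)}\log(1+\delta_\ell\xi_{i\ell}).
$$

Given a threshold $z$, call a block *marked* if it is extended and $\Lambda_{v_g}\le z$. Let $E_v$ be the event that the algorithm reads $v$ or one of its descendants.

Fix a block $g$ and the choices in all other blocks. Let $\mathbb P_\emptyset$ be the law when $g$ is not extended, and $\mathbb P_v$ the law when it is extended through $v$. Given the responses, the law of the columns factorizes along the tree. Summing out the subtree rooted at $v$ shows that the likelihood ratio of $\mathbb P_v$ to $\mathbb P_\emptyset$ on the remaining data is $e^{\Lambda_v}$.

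Until the algorithm first enters that subtree, it sees only the remaining data. So $E_v$ is determined by those data and the algorithm's random seed, and

$$
\mathbb P_v(E_v,\ \Lambda_v\le z)\le e^z\,\mathbb P_\emptyset(E_v).
$$

The subtrees of different candidates are disjoint. Therefore $\sum_v\mathbb P_\emptyset(E_v)\le\mathbb E_\emptyset N_g$, where $N_g$ counts the reads in block $g$.

Let $J'$ be the number of marked blocks in which $E_{v_g}$ occurs. Averaging over the prior gives

$$
\mathbb EJ'\le\frac{qe^z}D\sum_g\mathbb E[N_g\mid g\text{ not extended}]\le\frac{qe^z}{(1-q)D}\,\mathbb EN. \tag{10}
$$

Suppose that $\mathbb P_v(\Lambda_v\le z\mid Y_1,\dots,Y_n)\ge\beta$ for every response vector. The blocks are independent given the responses, so the number $J$ of marked blocks stochastically dominates $\mathrm{Bin}(s,q\beta)$.

Sure screening requires reading every planted leaf, and hence forces $J'=J$. Apply Chebyshev's inequality to the event $J\le sq\beta/2$, and Markov's inequality with (10) to the event $J'>sq\beta/2$. Under the prior, we obtain

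$$
\mathbb P(\mathcal T\subseteq\widehat{\mathcal A})\le\frac{4(1-q\beta)}{sq\beta}+\frac{2e^z\,\mathbb EN}{(1-q)s\beta D}. \tag{11}
$$

*Step 3: choice of $z$ and $\beta$.* For $\alpha\in[0,1]$, let $\mathbb P^\alpha$ be obtained from $\mathbb P_v$ by replacing $\delta_\ell$ with $\alpha\delta_\ell$ at $j_{a+1},\dots,j_b$. Put $\Lambda'=\log(d\mathbb P^\alpha/d\mathbb P_v)$.

Condition on the responses. Under $\mathbb P^\alpha$, the rows are independent. The parent of $j_\ell$ equals one with probability $(1+o(1))2^{1-\ell}$, and on that event $\xi_{i\ell}$ has mean $\alpha\delta_\ell$. Taylor expansion gives the conditional means

$$
\mathbb E\log(1+\delta_\ell\xi_{i\ell})=(\alpha-\tfrac12)\delta_\ell^2+O(\delta_\ell^3),
$$

$$
\mathbb E\log\frac{1+\alpha\delta_\ell\xi_{i\ell}}{1+\delta_\ell\xi_{i\ell}}=\tfrac12(1-\alpha)^2\delta_\ell^2+O(\delta_\ell^3).
$$

Each row contributes $O(\sqrt{\log p/n})$ to $\Lambda_v$ and to $\Lambda'$, so both have variance $O(\log p)$. Uniformly in the responses, it follows that

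$$
\frac{\Lambda_v}{\log p}\to(2\alpha-1)\bar r,\qquad\frac{\Lambda'}{\log p}\to(1-\alpha)^2\bar r
$$

in $\mathbb P^\alpha$-probability.

Fix a small $\eta>0$ and set $z=[(2\alpha-1)\bar r+\eta]\log p$. Changing measure from $\mathbb P^\alpha$ to $\mathbb P_v$ shows that we may take

$$
\beta=(1-o(1))\,p^{-(1-\alpha)^2\bar r-\eta}.
$$

When $\alpha=1$ the two measures coincide, and we take $\beta=1-o(1)$ instead. In either case,

$$
e^z/\beta\le p^{\alpha^2\bar r+2\eta+o(1)}.
$$

If $\sigma=0$, choose $\alpha=1$. Then $q\beta\to1$, so the first term of (11) tends to zero.

If $\sigma>0$, take $\eta<\sigma/2$ and choose $\alpha=\big(1-\sqrt{(\sigma-2\eta)/\bar r}\,\big)_+$, with $\alpha=0$ when $\bar r=0$. Then $(1-\alpha)^2\bar r\le\sigma-2\eta$. Hence $s\beta\to\infty$, and the first term again tends to zero.

In both cases, $\alpha^2\bar r\to(\sqrt{\bar r}-\sqrt\sigma)_+^2$ as $\eta\downarrow0$. Since $\mathbb EN\le p^{\gamma-\varepsilon}$ and $\gamma=\sigma+\bar h-(\sqrt{\bar r}-\sqrt\sigma)_+^2$, the second term of (11) is at most

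$$
p^{\,\alpha^2\bar r-(\sqrt{\bar r}-\sqrt\sigma)_+^2+2\eta-\varepsilon+o(1)}.
$$

This tends to zero for small enough $\eta$. The average success probability under the prior therefore tends to zero, and so does its infimum over the class. ∎
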